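# What Conditioning on Concavity Is Worth in Gaussian Process Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process (GP) bandit can be told that rewards are concave in the action by conditioning its posterior on that fact. Li and Laber asked whether this approach has frequentist guarantees, and what advantage it brings. We answer both questions with bounds that match up to logarithms, in a model whose context contains $d$ covariates and a known unit cost. For Lipschitz rewards, concavity lowers the optimal regret from $T^{(d+2)/(d+3)}$ to $T^{(d+1)/(d+2)}$. We study all methods that select among $N$ log-concave priors on concave functions, with known baseline and bounded posterior slopes, and that act well under both the truth and their own posterior. On saturating response curves their optimal regret is
$$T^{\frac{d+2}{d+3}}(\log 2N)^{-\frac1{d(d+3)}},\qquad \log 2N\le T^{d/(d+2)}.$$
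Thus no kernel, spline basis or tuning of a few hyperparameters recovers any polynomial part of the gain from concavity. For a Matérn kernel of smoothness $\nu>2$, conditioning is harmful: it replaces $\nu$ by $\nu-2$ in the regret exponent. Conditioned UCB and Thompson sampling suffer at least this loss on a function of RKHS norm zero.

## 1 INTRODUCTION

In dosing and pricing problems, the mean reward is often known to be concave in the action at every context. A Bayesian learner has a direct way to use this knowledge, which is to place a GP prior on the reward and discard the functions that are not concave. The resulting posterior is a truncated Gaussian. It is log-concave, and therefore convenient to sample and to analyze.

Li and Laber (2025) built a contextual bandit algorithm, CSGP-UCB, on this idea. They give a regret bound for rewards drawn from the prior that is never worse than the usual GP-UCB bound. They leave open whether there is a guarantee for a fixed reward in a reproducing kernel Hilbert space (RKHS), and whether it would show an advantage from conditioning. There is an advantage to be had, since concavity removes the action dimension from the minimax exponent (Akhavan et al., 2024).

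This paper shows that frequentist guarantees exist, but that conditioning does not deliver this advantage. We first bound the regret of a simple algorithm for any GP and any convex constraint. We then determine the best rate over *all* conditioned priors, allowing the learner to reselect its prior from the data in every round. With polynomially many candidate priors, that rate is the one obtained by ignoring concavity. To reach the concave rate, the selected hyperparameters must carry about $T^{d/(d+2)}$ bits, enough to describe the response itself. Finally, we find the rate for Matérn priors, where conditioning on a true constraint costs two derivatives.

The main tool is an exchange inequality between posteriors that come from different adaptive experiments. Log-concavity lets us mix a very small multiple of one posterior into another at little cost in relative entropy. Concavity makes this small multiple easy to detect. The two facts are incompatible unless the posteriors are inaccurate.

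## 2 BACKGROUND

### 2.1 Concave Contextual Bandit with Costs

In round $t\le T$ the learner sees a context $x_t=(u_t,s_t)$, with covariates $u_t\in[0,1]^d$, $d\ge1$, and a unit cost $s_t\in[-1,2]$. It chooses $a_t\in[0,1]$ and receives
$$y_t=g(a_t,u_t)-s_ta_t+\xi_t,\qquad \xi_t\sim_{\rm iid}N(0,1).$$
The response $g$ is fixed, unknown, and continuous and concave in $a$. This is the protocol of Li and Laber with a known term $-sa$ in the mean function. Write $z_t=(a_t,u_t)$ and $Y_t=y_t+s_ta_t=g(z_t)+\xi_t$. Unless they are declared i.i.d., contexts may depend on $g$ and on the history.

For a function $\varphi$ on $[0,1]$ let
$$\operatorname{Reg}(\varphi,s,a)=\max_b\{\varphi(b)-sb\}-\{\varphi(a)-sa\}.$$
The regret is $R_T=\mathbb E\sum_t\operatorname{Reg}(g(\cdot,u_t),s_t,a_t)$.

Let $\mathcal G$ contain the responses that are concave in $a$, vanish at $a=0$, and satisfy $|g(a,u)-g(a',u')|\le|a-a'|+\|u-u'\|_\infty$. It includes the *saturating* responses
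$$\mathcal G_0=\bigl\{\min(a,v(u)):\ v:[0,1]^d\to[0,1]\text{ is 1-Lipschitz}\bigr\}.$$
Our lower bounds use only $O(\log T)$ distinct costs. In that case one can run a separate learner for each cost. The Lipschitz property alone then gives regret $\tilde O(T^{(d+2)/(d+3)})$ on $\mathcal G$ (Slivkins, 2014), and concavity improves this to $\tilde O(T^{(d+1)/(d+2)})$ (Akhavan et al., 2024).

Throughout, $T$ is sufficiently large. The constants $c,C>0$ may change from line to line and do not depend on $T$ or $N$.

### 2.2 Conditioned Gaussian Processes

Let $P$ be the law of a centered GP $G$ with variance at most one, whose paths are bounded and continuous in $a$. Let $\mathcal K$ be a closed convex set of functions, such as those concave in $a$. We write $\Pi_t$ for $P$ conditioned on $\mathcal K$ and on the first $t-1$ observations, and $m_t$ for its mean. We write $\sigma_t^2$ for the ordinary, unconstrained posterior variance. The constraint may be imposed at all covariates or, as in Li and Laber, only at $u_1,\dots,u_t$. Our proofs cover both versions.

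A prior is *log-concave* if all its finite-dimensional marginals are. Every GP conditioned on convex constraints is log-concave, whatever its mean, kernel or basis.

### 2.3 Posterior Regret

A learner could compute a posterior and then ignore it, so a lower bound must tie the actions to the posterior. We use the *posterior regret*
$$\hat R_T=\mathbb E\sum_t\int\operatorname{Reg}(G(\cdot,u_t),s_t,a_t)\,\Pi_t(dG).$$
This is the regret that the learner believes it incurs, and it is what an argument based on credible bands controls. Our general lower bounds concern $R_T+\hat R_T$ and allow any rule for choosing actions. For Thompson sampling, which maximizes $G(a,u_t)-s_ta$ for a draw $G\sim\Pi_t$, they hold for $R_T$ alone.

## 3 RELATED WORK

Conditioning is a standard way to impose shape constraints on a GP (Maatouk and Bay, 2017; Jensen, 2026), and Jauch and Peña (2016) used it in Bayesian optimization. Its bias on flat regions was observed by Neelon and Dunson (2004). Zhou et al. (2020) explained this bias by showing that dependent truncated Gaussians move mass away from the corner of the orthant. Our bounds quantify this effect in terms of regret.

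Castillo (2008) developed lower bounds for GP posteriors, and our Matérn argument uses his method of ruling out sets of small prior mass. Giordano et al. (2022) and Agapiou and Wang (2024) prove that all centered Gaussian priors are suboptimal on certain function classes. Those results concern unconditioned Gaussians and non-adaptive data. Theorem 1 below allows arbitrary log-concave priors, adaptive sampling and data-dependent selection of the prior.

Our upper bounds use the reduction from bandits to online regression (Foster and Rakhlin, 2020; Foster et al., 2021), multiscale exploration for one-dimensional convex bandits (Bubeck et al., 2015), and the chain rule for Bayesian prediction (Yang and Barron, 1999). Bakhtiari et al. (2025) study Thompson sampling for convex bandits when the truth is drawn from the prior. Such average-case results do not conflict with ours.

## 4 FREQUENTIST REGRET OF CONDITIONED POSTERIORS

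### 4.1 Level-Set Algorithm

Fix a resolution $\varepsilon>0$. Given a continuous function $m$ on $[0,1]$, let $a^*$ be a maximizer. Let $l_i$ and $r_i$ be the smallest and largest $a$ with $m(a)\ge m(a^*)-2^i\varepsilon$. The *level-set rule* draws $i\ge0$ with probability $2^{-i-1}$ and plays uniformly from the list
$$a^*,\quad l_i,\quad r_i,\quad (l_i+r_i)/2.$$

**Lemma 1.** *For every continuous concave $\varphi$, this rule satisfies*
$$\max\varphi-\mathbb E\varphi(a)\le C\varepsilon\log\Bigl(2+\frac{\|m\|_\infty}{\varepsilon}\Bigr)+\frac C\varepsilon\,\mathbb E\{\varphi(a)-m(a)\}^2 .$$

The *level-set algorithm* applies the rule to $m_t(a,u_t)-s_ta$ in each round. Its regret depends on the prior mass of constrained functions near the truth,
$$\Gamma=-\log P\{G\in\mathcal K,\ \|G-g\|_\infty\le\varepsilon\}.$$

**Proposition 1.** *For $\varepsilon\in[1/T,1]$ and any contexts, the level-set algorithm has*
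$$R_T\le C\{T\varepsilon\log(T+\Gamma)+\Gamma/\varepsilon\}.$$
*If the constraint implies concavity, the same bound holds for $\hat R_T$.*

Both results are proved in Appendix B. Taking $\mathcal K$ to be all functions gives a bound for the unconditioned GP.

As an example, take the spline model of Li and Laber with a fixed basis, Gaussian kernels $k_j$ and no costs. Suppose the true coefficient functions lie in the RKHS and obey the sign constraints on $[0,1]^d$. Subtracting $c\varepsilon k_j(\cdot,0)$ from each constrained coefficient creates a margin of order $\varepsilon$. Facts (F4) and (F5) of Appendix A then give $\Gamma=O(\log^{d+1}(1/\varepsilon))$. Optimizing $\varepsilon$ yields the frequentist bound $R_T=O(\sqrt T\log^{1+d/2}T)$.

### 4.2 Accuracy and Exchange Properties

The lower bounds rest on two lemmas, proved in Appendix C. The first says that two concave functions are close if they recommend similar actions at several costs. Let
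$$S=\{j\pm2^{-i}:\ j\in\{0,1\},\ 0\le i\le\lceil\log_2T\rceil\}.$$

**Lemma 2.** *For continuous concave $\varphi,\psi$ and any $s,a$,*
$$\operatorname{Reg}(\varphi,s,a)+\operatorname{Reg}(\psi,s,a)\ge\int_{\{(\varphi'-s)(\psi'-s)<0\}}\min(|\varphi'-s|,|\psi'-s|).\tag{1}$$
*Suppose also that $\psi=\min(\cdot,v)$ with $v\in[0,1]$, that $\varphi(0)=0$, and that $\varphi$ is $B$-Lipschitz with $B\ge1$. Then for any actions $(a_s)_{s\in S}$,*
$$\|\varphi-\psi\|_\infty\le4B\sum_{s\in S}\{\operatorname{Reg}(\varphi,s,a_s)+\operatorname{Reg}(\psi,s,a_s)\}+2/T.\tag{2}$$

The second lemma compares two posteriors of one prior. Their data sets may be unrelated.

**Lemma 3.** *Let $\mu$ be a compactly supported log-concave probability measure on $\mathbb R^n$. Let $L_0,L_1$ be continuous, and let $\Pi^j\propto e^{-L_j}\mu$. There is a coupling of $F\sim\Pi^0$ and $G\sim\Pi^1$ such that, for $\eta\in[0,1]$, $H=F+\eta(G-F)$ and $H'=G+\eta(F-G)$,*
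$$\mathrm{KL}(\operatorname{law}H\,\|\,\Pi^0)\le\mathbb E\{L_0(H)-L_0(F)\}+\mathbb E\{L_1(H')-L_1(G)\}.$$

Neither the prior density nor the normalizing constants appear on the right. This is what allows a lower bound over all kernels.

### 4.3 Regret Analysis for Arbitrary Kernels

An *$N$-prior method* has log-concave priors $\mu_1,\dots,\mu_N$, which may depend on $T$. They are supported on functions that are continuous and concave in $a$ and vanish at $a=0$. Before each context arrives, the method selects an index $i_t$ by any rule, possibly randomized, and the index becomes part of the history. Now $\Pi_t$ denotes the posterior of $\mu_{i_t}$ given all earlier data. The method then chooses its action by any rule.

We require a *slope condition*, with a fixed constant $B\ge2$. For every $g\in\mathcal G_0$ and every context process, with probability at least $1/2$, each $\Pi_t$ with $t>T/2$ must give mass at least $1/2$ to functions that are $B$-Lipschitz in $a$. This is automatic if the slope bound is among the constraints.

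**Theorem 1.** *Let $\log2N\le T^{d/(d+2)}$, and put*
$$\rho_\theta=T^{\frac{d+2}{d+3}}(\log2N)^{-\frac{\theta}{d(d+3)}}.$$

*(a) For every $N$-prior method there are $g\in\mathcal G_0$ and contexts with costs in $S$ such that*
$$R_T+\hat R_T\ge c\rho_1/\log^2T .$$

*(b) The same holds for i.i.d. contexts, with $\rho_2$ in place of $\rho_1$. For Thompson sampling, both lower bounds hold for $R_T$ alone.*

*(c) Some $N$-prior method with conditioned Gaussian priors has*
$$R_T+\hat R_T\le C\rho_1\log^3T$$
*for all $g\in\mathcal G_0$ and all contexts. For $N=1$ this holds for all $g\in\mathcal G$. The bound on $R_T$ remains valid if the conditioning is dropped.*

The proof is in Appendices D and E. For $N=1$, the best conditioned prior has the rate $T^{(d+2)/(d+3)}$, which is available without concavity. Tuning a fixed number of hyperparameters to $O(\log T)$ bits each gives $\log N=O(\log T)$ and changes only logarithms. This covers length-scales, amplitudes and the number of knots, whether chosen by marginal likelihood or otherwise. Part (b) also covers hyperpriors, by drawing $i_t$ from its posterior.

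At the other end, $\rho_1=T^{(d+1)/(d+2)}$ when $\log2N=T^{d/(d+2)}$. At every budget in between, unconditioned Gaussian priors attain the same rate as the best conditioned ones.

To see the idea for $N=1$, suppose every posterior has error $h$. Where the truth is affine, a concave sample $F$ has a total slope change of order $h$. Its typical second difference at spacing $h$ is therefore $h^3$. A sample $G$ with a kink in the same place has second difference $h$. Hence the kink remains visible in $F+\eta(G-F)$ for $\eta\approx h^2$. Small displacements of the kink across covariates carry $h^{-d}$ bits, while Lemma 3 allows only about $\eta Th$. It follows that $h\gtrsim T^{-1/(d+3)}$.

### 4.4 Regret Analysis for Matérn Kernels

Let $D=d+1$, and let $P$ be the Matérn process on $[0,1]^D$ with unit variance and spectral density proportional to $(1+|\lambda|^2)^{-\nu-D/2}$. We take $\nu>2$, so that paths are twice continuously differentiable. Let $\mathcal H$ be its RKHS, and put
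$$\tau(\nu)=\frac{\nu+D}{2\nu+D}.$$
Here we assume neither a known baseline nor a slope condition.

A *conditioned UCB rule* maximizes $I_t(a,u_t)-s_ta$ over $[0,1]$, where $m_t\le I_t\le m_t+w_T\sigma_t$ and $w_T$ is polylogarithmic in $T$. This includes the greedy rule. It also includes the index of Li and Laber, because the posterior median is within $\sigma_t$ of the mean.

**Theorem 2.** *(a) Let $g$ be concave in $a$ with $\|g\|_{\mathcal H}\le1$. For a suitable $\varepsilon$ and any contexts, the level-set algorithm has*
$$R_T\le CT^{\tau(\nu)}\log T\ \text{ without conditioning},\qquad R_T+\hat R_T\le CT^{\tau(\nu-2)}\log T\ \text{ with it}.$$

*(b) Let $g=0$ and condition on concavity. There are i.i.d. contexts, whose law depends on $T$, for which every policy has*
$$R_T+\hat R_T\ge cT^{\tau(\nu-2)}.$$
*Thompson sampling and every conditioned UCB rule have $R_T\ge cT^{\tau(\nu-2)}$.*

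The proof is in Appendix F. With one covariate and $\nu=5/2$, conditioning raises the exponent from $9/14$ to $5/6$. As $\nu\downarrow2$ the conditioned exponent tends to one. The reason is that a concave sample can be nearly flat only if its second derivative is small at most points, and this derivative has smoothness $\nu-2$.

## 5 DISCUSSION

Concavity improves the optimal regret polynomially, but truncating a GP posterior does not capture the improvement in the worst case. Theorem 1 traces the obstacle to log-concavity, the property that makes these posteriors convenient, and measures how much model selection is needed to overcome it. Priors with local latent scales (Zhou et al., 2020) and projected posteriors (Lin and Dunson, 2014) are not ruled out. Our results also leave room for gains at moderate horizons, such as those that Li and Laber report.

Several questions remain. The lower bounds use a known, varying cost to make errors in the posterior matter for decisions, and we do not know whether they hold without it. For UCB with an arbitrary kernel, Theorem 1 bounds $R_T+\hat R_T$ and not $R_T$ alone. For i.i.d. contexts and very large $N$, a gap remains between $\rho_2$ and $\rho_1$. We have also not analyzed approximations that impose concavity only near the current context.

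## References

Agapiou, S. and Wang, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli*.

Akhavan, A., Lounici, K., Pontil, M. and Tsybakov, A. B. (2024). A conversion theorem and minimax optimality for continuum contextual bandits. arXiv:2406.05714.

Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows*, 2nd ed. Birkhäuser.

Bakhtiari, A., Lattimore, T. and Szepesvári, C. (2025). Thompson sampling for bandit convex optimisation. *COLT*.

Bogachev, V. I. (1998). *Gaussian Measures*. AMS.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik*.

Bubeck, S., Dekel, O., Koren, T. and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*.

Foster, D. J., Kakade, S. M., Qian, J. and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

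Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Giordano, M., Ray, K. and Schmidt-Hieber, J. (2022). On the inability of Gaussian process regression to optimally learn compositional functions. *NeurIPS*.

Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields*.

Jauch, M. and Peña, V. (2016). Bayesian optimization with shape constraints. arXiv:1612.08915.

Jensen, A. K. (2026). Positive, monotone, and convex Gaussian process regression with Laplacian eigenfunctions. arXiv:2610.27177.

Li, K. and Laber, E. (2025). Exploiting concavity information in contextual bandit optimization. arXiv:2503.10836; *UAI 2026*.

Lin, L. and Dunson, D. B. (2014). Bayesian monotone regression using Gaussian process projection. *Biometrika*.

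Maatouk, H. and Bay, X. (2017). Gaussian process emulators for computer experiments with inequality constraints. *Mathematical Geosciences*.

McCann, R. J. (1997). A convexity principle for interacting gases. *Advances in Mathematics*.

Neelon, B. and Dunson, D. B. (2004). Bayesian isotonic regression and trend analysis. *Biometrics*.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. arXiv:1408.1028.

Slivkins, A. (2014). Contextual bandits with similarity information. *JMLR*.

Srinivas, N., Krause, A., Kakade, S. M. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.

van der Vaart, A. and van Zanten, H. (2011). Information rates of nonparametric Gaussian process methods. *JMLR*.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*.

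Zhou, S., Ray, P., Pati, D. and Bhattacharya, A. (2020). Mass-shifting phenomenon of truncated multivariate normal priors. arXiv:2001.09391.

---

# Supplementary Material

## A Key Results from the Literature

**(F1)** Log-concavity is preserved by marginalization, convex conditioning and multiplication by a Gaussian likelihood. For log-concave $X$ and any seminorm, $\mathbb E\|X\|^2\le C(\mathbb E\|X\|)^2$ with a universal $C$ (Borell, 1974).

**(F2)** Let $X$ be a linear functional with variance $\sigma^2$ under a Gaussian measure. After conditioning on a convex set, $X$ is $\sigma^2$-sub-Gaussian: $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ (Hargé, 2004). If $X$ is $\sigma^2$-sub-Gaussian under $Q$, the variational formula for relative entropy gives $(\mathbb E_{Q'}X-\mathbb E_QX)^2\le2\sigma^2\mathrm{KL}(Q'\|Q)$.

**(F3)** Let $\mu$ be log-concave on $\mathbb R^n$, and let $(F,G)$ be an optimal quadratic coupling of two laws with finite second moments and finite entropy relative to $\mu$. Then $\eta\mapsto\mathrm{KL}(\operatorname{law}((1-\eta)F+\eta G)\|\mu)$ is convex on $[0,1]$ (McCann, 1997; Ambrosio et al., 2008, Section 9.4).

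**(F4)** Let $P$ be centered Gaussian with RKHS $\mathcal H$, and let $A,A'$ be closed, symmetric and convex. Then $P(f+A)\le P(A)$ for every $f$ (Anderson's inequality), and $P(f+A)\ge e^{-\|f\|_{\mathcal H}^2/2}P(A)$ for $f\in\mathcal H$ (Bogachev, 1998). Also $P(A\cap A')\ge P(A)P(A')$ (Royen, 2014).

**(F5)** On $[0,1]^n$ and for small $\varepsilon$, the quantity $-\log P\{\|G\|_\infty\le\varepsilon\}$ is at most $C\varepsilon^{-n/\nu}$ for a Matérn process of smoothness $\nu>0$. For the Gaussian kernel it is at most $C\log^{n+1}(1/\varepsilon)$. The Matérn RKHS consists of restrictions of functions in the Sobolev space $H^{\nu+n/2}(\mathbb R^n)$ (van der Vaart and van Zanten, 2011).

## B Proofs for the Level-Set Algorithm

**Proof of Lemma 1.** Write $m^*=m(a^*)$ and $E=\mathbb E\{\varphi(a)-m(a)\}^2$. Let $j$ be the first level at which all four listed points satisfy $|\varphi-m|<2^{j-1}\varepsilon$. It exists by boundedness. Put $\Delta=2^j\varepsilon$.

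If $j\ge1$, some point of level $j-1$ has error at least $2^{j-2}\varepsilon$ and probability at least $2^{-j-2}$. Thus $E\ge\varepsilon\Delta/64$. In all cases $\Delta\le\varepsilon+64E/\varepsilon$.

If $l_j>0$, then $m(l_j)=m^*-\Delta$, so $\varphi(l_j)<m^*-\Delta/2<\varphi(a^*)$. The same holds at $r_j$ if $r_j<1$. By concavity, $\varphi$ has a maximizer $b\in[l_j,r_j]$. The midpoint of this interval is $\lambda b+(1-\lambda)e$ for an endpoint $e$ and some $\lambda\in[1/2,1]$. Therefore
$$m^*+\Delta/2\ge\lambda\varphi(b)+(1-\lambda)(m^*-3\Delta/2),$$
which gives $\max\varphi\le m^*+5\Delta/2$.

By concavity, the average of $\varphi$ over the list at level $i$ is at least $\varphi(a^*)/4+3\{\varphi(l_i)+\varphi(r_i)\}/8$. Hence
$$m^*-\mathbb E\varphi(a)\le\sum_{i\ge0}2^{-i-1}\min(2^i\varepsilon,2\|m\|_\infty)+\tfrac32\sqrt E .$$
The sum is at most $C\varepsilon\log(2+\|m\|_\infty/\varepsilon)$, and $\sqrt E\le\varepsilon+E/\varepsilon$. ∎

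**Lemma 4.** *Let $\bar\Gamma=\Gamma+T\varepsilon^2$. For every policy and all contexts,*
$$\mathbb E\sum_t(m_t-g)^2(z_t)\le4\bar\Gamma,\qquad \sum_t\operatorname{Var}_{\Pi_t}G(z_t)\le\sum_t\sigma_t^2(z_t)\le3\bar\Gamma,\qquad \mathbb E\|m_t\|_\infty^2\le2(\bar\Gamma+T).$$

*Proof.* Let $\mathcal K_t\supseteq\mathcal K$ be the decreasing constraint sets in force. Let $\mathcal B$ be the set in the definition of $\Gamma$. Put
$$\Lambda_t(G)=\exp\sum_{j\le t}\{\xi_j(G-g)(z_j)-\tfrac12(G-g)^2(z_j)\},\qquad Z_t=\int_{\mathcal K_t}\Lambda_t\,dP,\qquad Z_0=1.$$
The predictive density of $Y_t$ divided by its true density is $Z_t/\int_{\mathcal K_t}\Lambda_{t-1}dP\ge Z_t/Z_{t-1}$. By (F2) the predictive law is $2$-sub-Gaussian, and so
$$\mathbb E\sum_t(m_t-g)^2(z_t)\le-4\,\mathbb E\log Z_T\le4(\Gamma+T\varepsilon^2/2).$$
The last step restricts the integral to $\mathcal B$ and applies Jensen's inequality.

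The variance comparison follows from (F2). Let $\mathbf K$ be the prior covariance matrix of the realized design. As in Srinivas et al. (2010), $\sum_t\log(1+\sigma_t^2(z_t))=\log\det(I+\mathbf K)$. Since $\sigma_t\le1$,
$$\sum_t\sigma_t^2(z_t)\le\tfrac32\log\det(I+\mathbf K)=-3\log\int e^{-\sum_tG(z_t)^2/2}\,dP\le3\bar\Gamma.$$
Here we used $P\{\|G\|_\infty\le\varepsilon\}\ge e^{-\Gamma}$, which follows from Anderson's inequality.

Finally, let $L(G)=\frac12\sum_{j<t}(G(z_j)-Y_j)^2\ge0$. Then
$$\tfrac12\|m_t\|_\infty^2\le\mathrm{KL}(\Pi_t\|P)\le-\log\int_{\mathcal B}e^{-L}dP\le\Gamma+\sum_{j<t}(\xi_j^2+\varepsilon^2).$$
Taking expectations completes the proof. ∎

**Proof of Proposition 1.** Apply Lemma 1 in each round with $\varphi(a)=g(a,u_t)-s_ta$. Sum over $t$, using Lemma 4 and Jensen's inequality for the logarithm. For $\hat R_T$, take $\varphi(a)=G(a,u_t)-s_ta$ and average over $G\sim\Pi_t$. The squared error then becomes the posterior variance. ∎

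## C Proofs of the Accuracy and Exchange Properties

**Proof of Lemma 2.** By concavity,
$$\operatorname{Reg}(\varphi,s,a)=\int_0^a(\varphi'-s)_-+\int_a^1(\varphi'-s)_+ ,$$
and likewise for $\psi$. Wherever $\varphi'-s$ and $\psi'-s$ have opposite signs, one of them contributes its absolute value. This proves (1).

For (2), consider a point where $\Delta=|\varphi'-\psi'|\ge2/T$. Note that $\psi'\in\{0,1\}$ and $\Delta\le2B$. Take the largest $2^{-i}\le\Delta/2$ with $i\ge0$. One of the costs $\psi'\pm2^{-i}\in S$ lies between the two slopes. For that cost the integrand in (1) is $2^{-i}\ge\min(1,\Delta/4)\ge\Delta/(4B)$. Integrate, and use $\varphi(0)=\psi(0)$. ∎

**Proof of Lemma 3.** Use the coupling in (F3), and write $K(X)=\mathrm{KL}(\operatorname{law}X\|\mu)$. Convexity gives $K(H)+K(H')\le K(F)+K(G)$. The definition of $\Pi^0$ gives
$$\mathrm{KL}(\operatorname{law}H\|\Pi^0)=K(H)-K(F)+\mathbb E\{L_0(H)-L_0(F)\}.$$
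In the same way,
$$0\le\mathrm{KL}(\operatorname{law}H'\|\Pi^1)=K(H')-K(G)+\mathbb E\{L_1(H')-L_1(G)\}.$$
Add the two relations. ∎

## D Proof of the Lower Bounds in Theorem 1

Let $\theta=1$ in part (a) and $\theta=2$ in part (b). The *loss* is $R_T+\hat R_T$ for a general method and $R_T$ for Thompson sampling. Write $\|G\|_u=\sup_a|G(a,u)|$.

### D.1 The responses

Put $p=\lceil(128\log4N)^{1/d}\rceil$ and $\ell=1/(8p)$. For a positive multiple $J$ of $8$, put
$$h=2\ell/J,\qquad\eta=h^2/\ell^2,\qquad M=(pJ)^d=(4h)^{-d}.$$
Choose the smallest such $J$ for which
$$M>C_1Th^3\ell^{-\theta}\log T,\tag{3}$$
where $C_1$ is fixed in Section D.5. Since $\ell\asymp(\log2N)^{-1/d}\ge T^{-1/(d+2)}$, we have $h\asymp\{\ell^\theta/(T\log T)\}^{1/(d+3)}$. It follows that $M\le T^{1-c}$ and $Th/\log T\ge c\rho_\theta/\log^2T$.

For $q\in\{0,\dots,p-1\}^d$ define the cluster $U_q=8\ell q+h\{0,\dots,J-1\}^d$. The union $U$ of the clusters has $M$ points, and different clusters are at least $6\ell$ apart.

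Let $b_j=\ell+(2j-1)h$ for $1\le j\le J$. The windows $[b_j-h,b_j+h]$ tile $[\ell,5\ell]$. Define the second differences
$$V_j(\varphi)=2\varphi(b_j)-\varphi(b_j-h)-\varphi(b_j+h),$$
which are nonnegative for concave $\varphi$.

A parameter $\omega=(\alpha,\beta)$ assigns a window $\alpha_q\in\{1,\dots,J\}$ to each cluster and a bit $\beta_u$ to each $u\in U$. Set
$$v_\omega(u)=b_{\alpha_q}+h(1-\beta_u),\qquad u\in U_q.$$
This function is 1-Lipschitz on $U$, so it has a 1-Lipschitz extension to the cube with values in $[0,1]$. Then $g_\omega=\min(a,v_\omega(u))$ lies in $\mathcal G_0$, and
$$V_{\alpha_q}(g_\omega(\cdot,u))=h\beta_u,\qquad u\in U_q.\tag{4}$$

### D.2 Small loss gives accurate posteriors

Let $r_t(u,s)$ be the expected loss in round $t$ at context $(u,s)$, given the history and $i_t$. In part (a), the contexts first run through $U$ once, and afterwards maximize $r_t$ over $U\times S$. In part (b), they are uniform on $U\times S$.

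Suppose, for a contradiction, that the loss is at most $c_0Th/\log T$ for every $\omega$, where $c_0$ is a small constant. Fix $\omega$. Each of the following events has probability at least $9/10$.

1. Some round $t>T/2$ has conditional expected loss at most $20c_0h/\log T$, given the history before its context. This follows from Markov's inequality.
2. We have $\max_j|\xi_j|\le C\sqrt{\log T}$. Also, for all $t\le T$, $u\in U$ and $b\in T^{-2}\mathbb Z\cap[0,1]$,
$$\Bigl|\sum_{j<t:\,u_j=u,\,a_j\ge b}\xi_j\Bigr|\le C\sqrt{n_u\log T},$$
where $n_u$ counts the visits to $u$ before round $t$. Indeed, for fixed $(u,b)$ the noises in the sum are selected predictably, so they form an initial segment of an i.i.d. sequence. A union bound over $u$, $b$ and the length of the segment applies.
3. In part (b), every $u\in U$ is visited by time $T/2$, and at most $2T/M$ times in all. This follows from Chernoff's bound.

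These events intersect the event in the slope condition. Fix a history in the intersection and a round $t$ as in item 1. From now on these data are deterministic.

Let $\Pi^\omega$ be $\Pi_t$ conditioned on being $B$-Lipschitz in $a$ at all $u\in U$. It is the posterior of a log-concave prior that depends only on the index $i(\omega)=i_t$. This remains true if concavity is imposed only at observed covariates, because all of $U$ has been seen.

Let $e_\omega(u)=\int\|G-g_\omega\|_u\,\Pi^\omega(dG)$. Apply (2) to each $B$-Lipschitz draw from $\Pi_t$. Take for $a_s$ the method's action at $(u,s)$ or, for Thompson sampling, the maximizer for that draw. Averaging gives
$$e_\omega(u)\le8B\sum_{s\in S}r_t(u,s)+4/T.$$
Put $\delta=1/6400$. Since $|S|=O(\log T)$, a small enough $c_0$ ensures that
$$\sum_{u\in U}e_\omega(u)\le\delta hM,\qquad\text{and in part (a) also}\quad\max_ue_\omega(u)\le\delta h.\tag{5}$$

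We also record a consequence of item 2. Let $\psi$ vanish at $a=0$ and be $2B$-Lipschitz in $a$. Round each action down to a multiple of $T^{-2}$, and write $\psi$ as the sum of its increments on this grid. This gives
$$\Bigl|\sum_{j<t}\xi_j\psi(z_j)\Bigr|\le1+C\sqrt{\log T}\sum_u\sqrt{n_u}\,\mathrm{TV}(\psi(\cdot,u)),\tag{6}$$
where TV denotes total variation. The bound holds for all such $\psi$ at once.

### D.3 Many responses share one prior

Some index equals $i(\omega)$ on a set $W$ containing at least a fraction $1/N$ of all parameters. Let $W_\alpha=\{\beta:(\alpha,\beta)\in W\}$, and call $\alpha$ *rich* if $|W_\alpha|\ge2^M/(2N)$. At least a fraction $1/(2N)$ of all $\alpha$ are rich.

Fix any $\omega_0\in W$, and write $g_0,\Pi^0,e_0$ for its response, posterior and errors. On each cluster, $g_0$ is affine in $a$ either on $[0,3\ell]$ or on $[3\ell,6\ell]$. Consider the $J/4$ windows in the middle third of that interval. For concave $F$, the sum of their second differences is at most $h$ times the fall in slope across the middle third. This fall is at most the difference of the chord slopes on the two outer thirds. Therefore
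$$\sum_jV_j(F(\cdot,u))\le4h\|F-g_0\|_u/\ell .$$
Since $J/4=\ell/(2h)$, the average over these windows is at most $8\eta\|F-g_0\|_u$. By Markov's inequality, at least $J/8$ windows $j$ satisfy
$$\sum_{u\in U_q}\int V_j(F(\cdot,u))\,\Pi^0(dF)\le16\eta\sum_{u\in U_q}e_0(u).\tag{7}$$
Call these windows *quiet* for cluster $q$.

If $\alpha$ is uniform, its coordinates are quiet independently, each with probability at least $1/8$. By Hoeffding's inequality, fewer than $p^d/16$ are quiet with probability at most $e^{-p^d/128}\le1/(4N)$. We can therefore fix a rich $\alpha$ with at least $p^d/16$ quiet coordinates. Let $U'$ be the union of the corresponding clusters, so that $|U'|\ge M/16$.

### D.4 The mixed sample reveals many bits

For $\omega=(\alpha,\beta)$ with $\beta\in W_\alpha$, apply Lemma 3 to $F\sim\Pi^0$ and $G\sim\Pi^\omega$. The functions $L_0,L_1$ are half the residual sums of squares of the two data sets. We apply the lemma to the marginal on a finite set that contains all design points of all the fixed histories, and all points $(b_j,u)$ and $(b_j\pm h,u)$. The coupling extends to whole functions by sampling from the conditional laws.

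Let $\beta$ be uniform on $W_\alpha$, and observe $H=(1-\eta)F+\eta G$ on this finite set. For $u\in U_q\subseteq U'$, guess $\beta_u=1$ when $V_{\alpha_q}(H(\cdot,u))\ge\eta h/2$. By (4),
$$|V_{\alpha_q}(H(\cdot,u))-\eta h\beta_u|\le V_{\alpha_q}(F(\cdot,u))+4\eta\|G-g_\omega\|_u.$$
By Markov's inequality, (5) and (7), the expected number of wrong guesses is at most
$$\frac2{\eta h}(16\eta+4\eta)\delta hM=\frac M{160}\le\frac{|U'|}{10}.$$
The binary entropy of $1/10$ is less than $\log2-1/3$. By Fano's inequality for each bit and concavity of entropy, the conditional entropy of $\beta$ given $H$ is at most $M\log2-|U'|/3$. The entropy of $\beta$ is at least $M\log2-\log2N$, and $\log2N\le M/128$. Mutual information is at most the average divergence from any fixed law, so
$$\frac1{|W_\alpha|}\sum_{\beta\in W_\alpha}\mathrm{KL}(\operatorname{law}(H\mid\beta)\,\|\,\Pi^0)\ge I(\beta;H)\ge\frac M{48}-\frac M{128}\ge\frac M{80}.\tag{8}$$

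### D.5 The exchange inequality allows fewer bits

Fix $\beta$, and put $X_u=\|F-g_0\|_u+\|G-g_\omega\|_u$. The function $g_\omega-g_0$ has supremum and total variation at most $4\ell$ at each $u\in U$. Each of $F-g_0$ and $G-g_\omega$ is concave on either side of one point, so its total variation is at most eight times its supremum norm. Hence
$$\|G-F\|_u\le4\ell+X_u,\qquad\mathrm{TV}((G-F)(\cdot,u))\le4\ell+8X_u.$$
On the data set of $\omega_0$,
$$L_0(H)-L_0(F)=\sum_j\Bigl\{\eta(F-g_0)(G-F)-\eta\xi_j(G-F)+\frac{\eta^2}2(G-F)^2\Bigr\}(z_j).$$
Using (6) and $\eta\le1$, its expectation is at most
$$C\eta\sum_un_u\,\mathbb E(\ell X_u+X_u^2)+C\eta^2\ell^2T+C\eta\sqrt{\log T}\sum_u\sqrt{n_u}\,(\ell+\mathbb EX_u)+\eta.$$

In part (a), (5) and (F1) give $\mathbb EX_u\le h$ and $\mathbb EX_u^2\le Ch^2\le Ch\ell$ for every $u$. Also $\sum_u\sqrt{n_u}\le\sqrt{TM}$. In part (b), we have $n_u\le2T/M$, $X_u\le4B$ and $\sum_u\mathbb EX_u\le hM$. In both parts the display is therefore at most
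$$C\eta Th\ell^{2-\theta}+C\eta^2\ell^2T+C\eta\ell\sqrt{TM\log T}\le\frac M{320}+CTh^3\ell^{-\theta}\log T.$$
The last step uses the arithmetic–geometric mean inequality and $\eta^2\ell^2=h^4/\ell^2\le h^3\ell^{-\theta}$.

The same bound holds for $\mathbb E\{L_1(H')-L_1(G)\}$, using the data set of $\omega$. Lemma 3 and (8) now give
$$\frac M{80}\le\frac M{160}+C_2Th^3\ell^{-\theta}\log T,$$
where $C_2$ does not depend on $C_1$. This contradicts (3) for $C_1=160C_2$. ∎

## E Proof of the Upper Bound in Theorem 1

### E.1 The priors

Let $p$ be the largest integer with $(2p)^{p^d}\le N$. If there is no such integer above $4$, put $p=4$. Set
$$\ell=1/p,\qquad J=\lceil(\ell^{d+2}T)^{1/(d+3)}\rceil,\qquad h=\ell/J,\qquad\varepsilon=3h.$$
Then $cT^{-1/(d+2)}\le\ell\le C(\log T/\log2N)^{1/d}$, and so $h\asymp(\ell/T)^{1/(d+3)}$.

Partition $[0,1]^d$ into coarse cells of side $\ell$, and these into fine cells of side $h$. A prior in our family treats the coarse cells independently. On each it is of one of two types.

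- A *point prior* is the degenerate Gaussian at $\min(a,b)$, where $b\in\ell\mathbb Z\cap[0,1]$.
- A *window prior* has a window $[i\ell,(i+4)\ell]\subseteq[0,1]$. Independently on each fine cell, it sets $G(a)=\beta_0a+\sum_j\beta_j\min(a,b_j)$, where $b_j$ runs over the multiples of $h$ in the window. The $n=4J+2$ coefficients are independent $N(0,1/n)$, conditioned on concavity and on $|G'|\le2$.

There are at most $(2p)^{p^d}$ such priors. When $p=4$ we use only the single prior whose windows are all $[0,1]$.

Call a window *valid* for a coarse cell if it contains all values of $v$ on that cell, where $g=\min(a,v(u))$. When $p=4$, call the window $[0,1]$ valid for every $g\in\mathcal G$.

For a valid window, fix a point $u$ in a fine cell and interpolate $g(\cdot,u)$ linearly at $0$, $1$ and the knots. The interpolant is within $2h$ of $g$ on that cell. It has coefficients with $\beta^*_j\ge0$ for $j\ge1$ and $\|\beta^*\|_1\le3$. Every vector in $\beta^*+[0,h/n]^n$ satisfies the constraints and gives a function within $3h$ of $g$. This box has Gaussian mass at least $(ch/n)^ne^{-8n}$. Hence a prior with valid windows in all coarse cells has
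$$\Gamma\le Ch^{-d}J\log T\le CTh^2\log T.\tag{9}$$

### E.2 The selection rule

Each coarse cell keeps an interval with endpoints in $\ell\mathbb Z$, initially $[0,1]$. While the interval is longer than $4\ell$, the cell runs a *stage*. In a stage it uses the point prior whose $b$ is the midpoint of the interval, rounded down to $\ell\mathbb Z$.

For each fine cell in the coarse cell and each $b'\in h\mathbb Z\cap[0,1]$, put $\Delta_t=\min(a_t,b')-\min(a_t,b)$. Track the statistic
$$\sum_t\bigl[\Delta_t\{Y_t-\min(a_t,b)\}-\Delta_t^2/2\bigr]$$
over the rounds of the stage that fall in the fine cell. The stage ends when some statistic exceeds $\lambda=C\log T$. If its $b'$ exceeds $b$, the left endpoint of the interval becomes $b-\ell$. Otherwise the right endpoint becomes $b+\ell$.

After $O(\log T)$ stages the interval has length at most $4\ell$. From then on the cell uses a window prior whose window contains the interval. In every round, the action is chosen by the level-set rule applied to the selected posterior mean, less the cost.

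### E.3 Regret

The processes $\exp\sum_t(\pm\Delta_t\xi_t/2-\Delta_t^2/8)$ are martingales. By the maximal inequality and a union bound, with probability at least $1-T^{-2}$ all tracked sums satisfy, at all times,
$$\Bigl|\sum_t\Delta_t\xi_t\Bigr|\le\tfrac14\sum_t\Delta_t^2+\lambda.\tag{10}$$
The complementary event contributes $O(1)$ to the regret.

Let $E_t=g(z_t)-\min(a_t,b)$. If $b'>b$ and $v\le b$ on the coarse cell, then $\Delta_tE_t\le0$, and by (10) the statistic never exceeds $\lambda$. So a stage that ends with $b'>b$ certifies that $v>b$ somewhere on the cell, and hence that $v\ge b-\ell$ throughout it. The case $b'<b$ is symmetric. Thus the final window is valid.

In each fine cell choose $b'$ within $2h$ of all values of $v$, so that $|E_t-\Delta_t|\le2h$. By (10), its statistic is at least $\sum_t(\Delta_t^2/8-8h^2)-\lambda$. Before the last round of the stage, the statistic is at most $\lambda$. Summing over fine cells and stages, the point priors have total squared error
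$$\sum_tE_t^2\le C(h^{-d}\log^2T+Th^2)\le CTh^2\log^2T.$$

Each coarse cell has at most five valid windows. We can therefore fix five product priors, each with valid windows everywhere, that together contain every valid pair of cell and window. The posterior on a cell depends only on the prior and the data in that cell. Apply Lemma 4 and (9) to each of the five priors. The rounds that use valid window priors then have expected total squared error, and total posterior variance, at most $CTh^2\log T$.

Lemma 1 now gives
$$R_T+\hat R_T\le CTh\log^2T\le C\rho_1\log^3T.$$
If the constraints are dropped, (9) still holds, and the last bound of Lemma 4 controls the logarithm in Lemma 1. The bound on $R_T$ is therefore unchanged. ∎

## F Proof of Theorem 2

### F.1 Upper bounds

Without conditioning, (F4) and (F5) give $\Gamma\le C\varepsilon^{-D/\nu}$. Take $\varepsilon=T^{-\nu/(2\nu+D)}$ in Proposition 1. With the same choice, Lemma 4 shows that every design satisfies
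$$\sum_t\sigma_t(z_t)\le CT^{\tau(\nu)}.\tag{11}$$

Now condition on concavity, and let $W\sim P$. The spectral density of $\partial_a^2W$ is at most a constant times the Matérn density of smoothness $\nu-2$. A multiple of the latter process is thus distributed as $\partial_a^2W$ plus an independent Gaussian process. Anderson's inequality, (F5) and the correlation inequality in (F4) give
$$P\{\|W\|_\infty\le\varepsilon/2,\ \|\partial_a^2W\|_\infty\le\varepsilon\}\ge\exp(-C\varepsilon^{-D/(\nu-2)}).$$
For $W$ in this set, $g-\varepsilon a^2/2+W$ is concave in $a$ and within $\varepsilon$ of $g$. The function $a^2$ belongs to $\mathcal H$, so (F4) yields $\Gamma\le C_0\varepsilon^{-D/(\nu-2)}$. From now on take
$$\varepsilon=T^{-(\nu-2)/(2\nu-4+D)}.$$
Then $\Gamma\le C_0T\varepsilon^2$ and $T\varepsilon=T^{\tau(\nu-2)}$, and Proposition 1 completes part (a).

### F.2 Nearly flat concave functions have small mass

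Let $J=\lceil\{4(C_0+1)T\varepsilon^2\}^{1/D}\rceil$, $n=J^D$ and $h=1/(4J)$. Let $r=c_1h^{\nu-2}$ for a small constant $c_1$, so that $r\asymp\varepsilon$. The contexts are uniform on $U\times\{-r,r\}$, where $U=\{1/J,2/J,\dots,1\}^d$.

Put $\kappa_u(G)=\partial_aG(1/4,u)-\partial_aG(3/4,u)$. Let $A$ be the set of $G$ that are concave at all $u\in U$ and have $\kappa_u(G)\le16r$ for at least half of them. We claim that $P(A)\le e^{-n}$.

Let $b_j=1/4+(2j-1)h$ for $1\le j\le J$, and consider the $n$ variables
$$V_{j,u}=2G(b_j,u)-G(b_j-h,u)-G(b_j+h,u).$$
For concave $G$ they are nonnegative, and $\sum_jV_{j,u}\le h\kappa_u(G)$. Hence, on $A$, at least $n/4$ of them lie in $[0,128rh^2]$.

The value $G(b_j,u)$ enters only $V_{j,u}$, and all other points involved are at distance at least $h$ from $(b_j,u)$. A smooth bump $\psi$ of radius $h/2$ equals one at this point, vanishes at the others, and has $\|\psi\|_{\mathcal H}^2\le Ch^{-2\nu}$. By the reproducing property and Cauchy–Schwarz, any linear prediction of $G(b_j,u)$ from the other values has error variance at least $\|\psi\|_{\mathcal H}^{-2}$. So each $V_{j,u}$, given any subset of the others, has a Gaussian density bounded by $Ch^{-\nu}$. A union bound over subsets gives
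$$P(A)\le2^n(Crh^{2-\nu})^{n/4}\le e^{-n}$$
for $c_1$ small enough.

### F.3 Lower bounds

Fix $t>T/2$. The probability estimates below are uniform in $t$ and in the policy. With probability $1-o(1)$ all of $U$ has been seen. Under either version of the constraint, we then have
$$\Pi_t(A)\le\frac{\int_A\Lambda_{t-1}\,dP}{\int_{\mathcal B}\Lambda_{t-1}\,dP},$$
in the notation of Lemma 4 with $g=0$.

The numerator has expectation $P(A)$, so it is at most $e^{-n/2}$ with probability $1-o(1)$. By Jensen's inequality, the logarithm of the denominator is at least
$$-\Gamma-T\varepsilon^2/2+\sum_{j<t}\xi_j\bar G(z_j),$$
where $\bar G$ is the mean of $P(\cdot\mid\mathcal B)$. The last sum has mean zero and variance at most $T\varepsilon^2$, and $T\varepsilon^2\to\infty$. With probability $1-o(1)$, the denominator is therefore at least $e^{-(C_0+1)T\varepsilon^2}\ge e^{-n/4}$.

Thus $\Pi_t(A)\le1/4$ with probability $1-o(1)$. On this event, the average of $\Pi_t\{\kappa_u>16r\}$ over $u\in U$ is at least $3/8$. Consequently $\Pi_t\{\kappa_u>16r\}\ge1/4$ for at least a sixth of the covariates. Since $\kappa_u\ge0$ under $\Pi_t$, these covariates also have $\kappa_u(m_t)\ge4r$.

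If a concave $\varphi$ has $\varphi'(1/4)-\varphi'(3/4)\ge4r$, then either $\varphi'\ge2r$ on $[0,1/4]$ or $\varphi'\le-2r$ on $[3/4,1]$. By (1), any two actions $a_r,a_{-r}$ satisfy
$$\sum_{s=\pm r}\{\operatorname{Reg}(0,s,a_s)+\operatorname{Reg}(\varphi,s,a_s)\}\ge r/4.\tag{12}$$

Apply (12) to $\varphi=G(\cdot,u)$ with $G\sim\Pi_t$, average over the context, and sum over $t>T/2$. This gives $R_T+\hat R_T\ge cTr$ for every policy. For Thompson sampling, take $a_s$ to be the maximizer for the draw $G$. The second term in (12) vanishes, so $R_T\ge cTr$.

For a conditioned UCB rule, apply (12) to $\varphi=m_t(\cdot,u)$. The definition of the rule gives $\operatorname{Reg}(m_t(\cdot,u_t),s_t,a_t)\le w_T\sigma_t(z_t)$. By (11),
$$R_T\ge cTr-Cw_TT^{\tau(\nu)}.$$
Since $Tr\asymp T^{\tau(\nu-2)}$ and $\tau(\nu)<\tau(\nu-2)$, the result follows. ∎
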